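\documentclass[onecolumn,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LCMR}{L_{\textup{CMR}}}

\begin{document}

\title{A Short Proof of the Asymptotic Optimality\\ of Coded MapReduce}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded MapReduce, due to Li, Maddah-Ali and Avestimehr, lowers the shuffling load of MapReduce by mapping each of $N$ subfiles at $rK$ out of $K$ servers. Its authors showed that this load is within a constant factor of the minimum for large $N$, and later work removed the factor by an induction over subsets of servers. We replace both arguments with one double count. Suppose that the servers share a broadcast link, split $Q$ keys evenly, and must recover arbitrary intermediate values without error. Each value is then computed or requested by at most $rK+1$ servers, and adding one entropy inequality per server shows that the load is at least $\frac{QN}{K}(\frac1r-1)$. The count is an instance of Shearer's inequality, and we derive it from the chain rule. For fixed $K$ and $Q$, the original scheme meets this bound up to $O(\sqrt N)$ in expectation, when the servers that finish each subfile are drawn uniformly and independently from those assigned to it. The optimal load was already known; the contribution is the proof of the lower bound.
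\end{abstract}

\section{Introduction}

In MapReduce~\cite{DG}, servers first \emph{map} pieces of an input file to intermediate values. They then \emph{shuffle} these values over a network, so that each server can \emph{reduce} the keys for which it is responsible. Li, Maddah-Ali and Avestimehr~\cite{LMA} observed that repeating the Map tasks makes the shuffle much cheaper. Their scheme, Coded MapReduce, builds on coded caching~\cite{MN,JCM}. For $N$ subfiles, $Q$ keys and $K$ servers on a broadcast link, with every subfile mapped at $rK$ servers, its load is $\frac{QN}{K}(\frac1r-1)+o(N)$.

The main theorem of~\cite{LMA} pairs this upper bound with two cut-set lower bounds, each obtained by considering several distributions of the keys at once. A case analysis then shows that the scheme is asymptotically within a factor $3+\sqrt5$ of optimal. Li, Maddah-Ali, Yu and Avestimehr~\cite{LMYA} later proved a matching lower bound. They bound the communication of every subset of the servers, by induction on the size of the subset. Yu, Li, Maddah-Ali and Avestimehr~\cite{YLMA} and, independently, Krishnan, Natarajan and Lalitha~\cite{KNL} extended this induction to general data exchange, and it is the simplest earlier route to the matching bound that we know. A different route, through acyclic index coding bounds, was taken for device-to-device caching in~\cite{YWSC}. Its matching bound assumes that each requested bit is decoded from the transmission of a single sender.

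In this paper we obtain the matching bound directly, for all schemes that deliver arbitrary intermediate values without error. Take the values to be independent and uniform, with one unit of entropy each. Let $X_k$ be what Server $k$ sends, let $X=(X_1,\ldots,X_K)$, and let $v_{\cU_k}$ be the values that Server $k$ either computes or requests. The argument is the chain
\begin{equation}\label{eq:idea}
H(X)+QN(1-r)\;\le\;\sum_{k=1}^K I(X;v_{\cU_k})\;\le\;(rK+1)\,H(X).
\end{equation}
The left inequality holds because the $k$th term accounts both for what Server $k$ sends and for what it learns. The right inequality holds because each value concerns at most $rK+1$ servers. Cancelling one copy of $H(X)$ finishes the proof. It needs no induction over subsets, no averaging over orders of the servers or distributions of the keys, and no parameter to optimize.

The ingredients of~\eqref{eq:idea} have precedents. The right inequality is the form of Shearer's inequality~\cite{CGFS} for independent variables, versions of which appear in~\cite{GLSS,GKR}. We prove it by the chain-rule argument of Llewellyn and Radhakrishnan (see~\cite[Sec.~3]{Sam}). Separating a server's own message from the values it requests is also part of the inductive step in~\cite{LMYA}. What is new, to our knowledge, is that a single application of Shearer's inequality, to the sets of values \emph{computed or requested}, does the work of the whole induction. The achievable scheme is that of~\cite{LMA}; we include it, with a short analysis, to give a complete proof of their theorem.

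Section~II sets up the model, and Section~III tries the argument on the running example of~\cite{LMA}. Section~IV states the results. The upper bound is proved in Section~V and the lower bound in Section~VI. Section~VII, which the main theorem does not need, recovers the general bound of~\cite{YLMA,KNL} by the same count. Section~VIII concludes.

\section{Problem Statement}

We use the model of~\cite{LMA}, and write $[m]=\{1,\ldots,m\}$. A job has $N$ subfiles, $Q$ keys and $K\ge2$ servers, where $K$ divides $Q$. Two parameters $r\le p$ in $\{\frac1K,\frac2K,\ldots,1\}$ are given, and $pN$ is an integer. Throughout, $t\triangleq rK$.

\subsection*{Step 1: Map Tasks Assignment}
A controller gives every subfile to $pK$ servers, in such a way that every server receives $pN$ subfiles.

\subsection*{Step 2: Map Tasks Execution}
Of the $pK$ servers that receive Subfile $n$, a set $\cA_n'$ of $t$ servers finish mapping it. This set is uniformly random, independently for different $n$. We call $(\cA_1',\ldots,\cA_N')$ the \emph{Map outcome}. Every server in $\cA_n'$ obtains the $Q$ intermediate values $v_{1n},\ldots,v_{Qn}\in\mathbb{F}_{2^F}$, one per key.

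\subsection*{Step 3: Reduce Tasks}
The keys are partitioned into sets $\cW_1,\ldots,\cW_K$ of size $Q/K$, and Server $k$ reduces those in $\cW_k$. The values that it has computed and the values that it requests are therefore indexed by the disjoint sets
\[
\cC_k\triangleq\{(q,n): q\in[Q],\ k\in\cA_n'\},\qquad
\cD_k\triangleq\{(q,n): q\in\cW_k,\ k\notin\cA_n'\}.
\]
We put $\cU_k\triangleq\cC_k\cup\cD_k$, and write $v_{\cU}$ for the tuple of values indexed by a set $\cU$.

\begin{definition}[Data Shuffling]
For each Map outcome, a data shuffling scheme specifies a number $T$ of time slots and a sender for each slot. In each of its slots, Server $k$ broadcasts $F$ bits that are a function of $v_{\cC_k}$. Whatever the intermediate values are, every Server $k$ must be able to recover $v_{\cD_k}$ from $v_{\cC_k}$ and the broadcasts.\footnote{Two conventions are made explicit here: the values are arbitrary, and a decoder may use all the values it has computed. The cut-set bounds of~\cite{LMA} rely on the first, and its scheme relies on the second.} The \emph{communication load} is $\E\{T\}$, the mean of $T$ over Map outcomes.
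\end{definition}

Let $L^*(r)$ be the least communication load over all assignments and data shuffling schemes. The lower bound will use only two facts about the sets above, both valid for every Map outcome.
\begin{itemize}
\item[(A)] $\sum_{k}|\cD_k|=QN(1-r)$. Indeed, each subfile is missing at $K-t$ servers, and each of them requests $Q/K$ of its values.
\item[(B)] Each index $(q,n)$ lies in at most $t+1$ of the sets $\cU_1,\ldots,\cU_K$, namely those of the $t$ servers in $\cA_n'$ and that of the server reducing key $q$.
\end{itemize}

\section{The Double Count: A Motivating Example}

The word-counting job in~\cite{LMA} has $Q=K=4$, $N=12$ and $p=r=\frac12$. Coded MapReduce gives two subfiles to each pair of servers. Within any three servers, each one then requests two values that the other two have computed. Each of the three broadcasts one XOR, which serves both of its partners. There are four triples, so $12$ slots suffice. The cut-set bounds of~\cite{LMA} show that $8$ slots are necessary.

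To see why $12$ are necessary, let the values be independent and uniform, and consider the information that the broadcasts $X$ carry about the values in $\cU_k$. The computed values determine $X_k$, so they account for at least $H(X_k)$ units. The six requested values account for six more. The total over the four servers is thus at least $H(X)+24$. On the other hand, Section~VI shows how to divide $H(X)$ among the values so that no set of values receives less than the information $X$ carries about it. Each value is counted by at most three servers, so the total is at most $3H(X)$. Hence $2H(X)\ge24$, and $T\ge H(X)\ge12$.

\section{Main Results}

Let $\LCMR(r)$ denote the load of Coded MapReduce as described in Section~V, and set
\[
L_0\triangleq\frac{QN}{K}\left(\frac1r-1\right)=\frac{QN(1-r)}{t}.
\]

\begin{theorem}\label{thm:main}
For every job in the model of Section~II,
\begin{equation}\label{eq:main}
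\max\left\{QN\frac{1-r}{K-1},\ \max_{s\in[K]}sQN\left(\frac1K-\frac{r}{\lfloor K/s\rfloor}\right)\right\}
\;\le\;L_0\;\le\;L^*(r)\;\le\;\LCMR(r)\;=\;L_0+O(\sqrt N),
\end{equation}
where the implied constant depends only on $K$ and $Q$. Moreover, every data shuffling scheme has $T\ge L_0$ for every Map outcome.
\end{theorem}

The leftmost expression is the lower bound of~\cite[Theorem~1]{LMA}, so Theorem~\ref{thm:main} contains that theorem. The stronger bound $L_0$ is due to~\cite{LMYA}, in a different normalization.

\begin{proof}
Section~V shows that $\LCMR(r)\le L_0+O(\sqrt N)$, and Section~VI shows that $T\ge L_0$. Since $L^*(r)\le\LCMR(r)$ by definition, only the first inequality remains.

If $r<1$ then $t\le K-1$, so $QN\frac{1-r}{K-1}\le L_0$; if $r=1$ both sides vanish. Next, $\lfloor K/s\rfloor\le K/s$, so the term indexed by $s$ is at most $\frac{QN}{K}s(1-rs)$. This is positive only if $s<1/r$, and then $s(1-rs)\le\frac1r(1-r)$.
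\end{proof}

The constant-factor guarantee of~\cite[Theorem~2]{LMA} follows, with the limiting ratio equal to $1$.

\begin{theorem}\label{thm:ratio}
In the model of Section~II, fix $K$, $Q$, $p$ and $r<1$. Then
\[
\lim_{N\to\infty}\frac{\LCMR(r)}{L^*(r)}=1<3+\sqrt5 .
\]
For $r=1$, both loads are zero.
\end{theorem}

\begin{proof}
For $r<1$, $L_0$ is a fixed positive multiple of $N$, and both loads equal $L_0+o(N)$ by~\eqref{eq:main}. For $r=1$, no value is requested and the scheme sends nothing.
\end{proof}

\begin{remark}
Dividing $\LCMR(r)$ by the load $QN(1-\frac1K)$ of conventional MapReduce gives the limit $\frac{1-r}{1-1/K}\cdot\frac1{rK}$, which is~\cite[Corollary~1]{LMA}. \hfill$\square$
\end{remark}

\section{Coded MapReduce: Description and Performance Analysis}

This section recalls the scheme of~\cite{LMA}. We pad all packets to one common length, so that the load depends on a single random variable.

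\subsection{Coded MapReduce}

\subsubsection*{Map Tasks Assignment}
Write $N=g\binom{K}{pK}+N_0$ with $0\le N_0<\binom{K}{pK}$. Give a separate batch of $g$ subfiles to each set of $pK$ servers. Give the $i$th of the $N_0$ remaining subfiles to Servers $(i-1)pK+1,\ldots,ipK$, taken modulo $K$. The number $pN_0=pN-g\binom{K-1}{pK-1}$ is an integer, so this last step passes through the servers exactly $pN_0$ times. Every server thus receives $pN$ subfiles in all.

\subsubsection*{Data Shuffling}
For a set $\cA$ of $t$ servers, let $N_{\cA}$ count the subfiles with $\cA_n'=\cA$, and put
\[
N_{\max}\triangleq\max_{\cA}N_{\cA},\qquad \ell\triangleq\left\lceil\frac{Q\,N_{\max}}{Kt}\right\rceil .
\]
Every set $\cS$ of $t+1$ servers proceeds as follows.
\begin{enumerate}
\item For each $k\in\cS$, list the values $v_{qn}$ with $q\in\cW_k$ and $\cA_n'=\cS\setminus\{k\}$. There are at most $t\ell$ of them. Pad the list with zeros and cut it into $t$ packets $P^{\cS}_{k,i}$ of $\ell$ values each, indexed by $i\in\cS\setminus\{k\}$.
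\item Each Server $i\in\cS$ uses $\ell$ slots to broadcast the bitwise XOR $\bigoplus_{k\in\cS\setminus\{i\}}P^{\cS}_{k,i}$.
\end{enumerate}

\subsection{Performance of Coded MapReduce}

The packet $P^{\cS}_{k,i}$ is known to every server of $\cS$ other than $k$. Hence Server $i$ can form its broadcast, and each $k\in\cS\setminus\{i\}$ can cancel all of its terms except $P^{\cS}_{k,i}$. A value $v_{qn}$ requested by Server $k$ lies in one of these packets for $\cS=\cA_n'\cup\{k\}$, so all requests are met. The number of slots is
\begin{equation}\label{eq:T}
T=(t+1)\binom{K}{t+1}\ell=(K-t)\binom Kt\ell .
\end{equation}

The batches treat all sets of $t$ servers alike, so $\E\{N_{\cA}\}\le N/\binom Kt+N_0$. Each $N_{\cA}$ is a sum of independent indicators, so its variance is at most its mean, and these means sum to $N$. Bounding the largest deviation by the Euclidean norm of all the deviations, and using Jensen's inequality, we get
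\[
\E\{N_{\max}\}\le\max_{\cA}\E\{N_{\cA}\}+\Big(\sum_{\cA}\operatorname{Var}N_{\cA}\Big)^{1/2}
\le\frac{N}{\binom Kt}+N_0+\sqrt N .
\]
Since $N_0<2^K$ and $\ell\le\frac{Q}{Kt}N_{\max}+1$, equation~\eqref{eq:T} gives
\[
\LCMR(r)=\E\{T\}\le\frac{QN(K-t)}{Kt}+O(\sqrt N)=L_0+O(\sqrt N).
\]

\section{Lower Bound on $L^*(r)$}

Fix any Map outcome and any data shuffling scheme. The scheme works for all intermediate values, so we may take them to be independent and uniform. Renumber them $v_1,\ldots,v_{QN}$ in any order, and take logarithms to base $2^F$, so that each has entropy $1$. Let $X_k$ be everything that Server $k$ sends and let $X=(X_1,\ldots,X_K)$. Then $H(X)\le T$.

\subsection*{One Server}
The message $X_k$ is a function of $v_{\cC_k}$. The tuple $v_{\cD_k}$ is independent of $v_{\cC_k}$ and is a function of $(X,v_{\cC_k})$. Therefore
\begin{equation}\label{eq:server}
I(X;v_{\cU_k})=I(X;v_{\cC_k})+I(X;v_{\cD_k}\mid v_{\cC_k})\;\ge\;H(X_k)+|\cD_k| .
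\end{equation}

\subsection*{Summing over the Servers}
Give the $j$th value the weight
\[
c_j\triangleq I(X;v_j\mid v_{[j-1]})=1-H(v_j\mid X,v_{[j-1]})\ge0 .
\]
By the chain rule, $\sum_jc_j=I(X;v_{[QN]})=H(X)$. For any set $\cU$ of indices, the chain rule and the fact that conditioning cannot increase entropy give
\begin{equation}\label{eq:weights}
I(X;v_{\cU})=\sum_{j\in\cU}\Big(1-H(v_j\mid X,v_{\cU\cap[j-1]})\Big)\;\le\;\sum_{j\in\cU}c_j .
\end{equation}
Consequently,
\[
H(X)+QN(1-r)
\;\overset{(a)}{\le}\;\sum_{k=1}^K\big(H(X_k)+|\cD_k|\big)
\;\overset{(b)}{\le}\;\sum_{k=1}^K\sum_{j\in\cU_k}c_j
\;\overset{(c)}{\le}\;(t+1)H(X),
\]
where (a) uses subadditivity of entropy and Fact~(A), (b) combines~\eqref{eq:server} and~\eqref{eq:weights}, and (c) uses Fact~(B). Thus
\[
T\ge H(X)\ge\frac{QN(1-r)}{t}=L_0 .
\]
This holds for every Map outcome, so $L^*(r)\ge L_0$. The proof of Theorem~\ref{thm:main} is complete.

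\section{Unequal Repetition and Multiple Requests}

The inductive proofs also cover values that are computed at different numbers of servers, or requested by several servers. The double count covers these cases too, once the values are numbered in a suitable order.

\begin{proposition}[{\cite[Lemma~1]{YLMA}, \cite[Theorem~1]{KNL}}]
Consider a finite collection of values in $\mathbb{F}_{2^F}$. For each $k$, let $\cC_k$ and $\cD_k$ be any two disjoint sets of indices. Suppose that index $j$ lies in $s_j\ge1$ of the sets $\cC_k$ and in $d_j$ of the sets $\cD_k$. Then every scheme that meets the requests in $T$ slots, in the sense of Definition~1, satisfies
\[
T\ge\sum_{j:\,d_j\ge1}\frac{d_j}{s_j+d_j-1}.
\]
\end{proposition}

\begin{proof}
Fix the values with $d_j=0$ to zero and discard them. Take the others to be independent and uniform, and number them $v_1,\ldots,v_m$ so that $w_j\triangleq s_j+d_j-1$ satisfies $w_1\ge\cdots\ge w_m\ge1$. Define $X_k$, $X$ and $c_j$ as in Section~VI.

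Fix $i\in[m]$. Given $v_{[i-1]}$, the remaining values are still independent and uniform. The derivations of~\eqref{eq:server} and~\eqref{eq:weights}, with every term conditioned on $v_{[i-1]}$, therefore give
\[
H(X_k\mid v_{[i-1]})+\big|\cD_k\setminus[i-1]\big|
\;\le\;I\big(X;v_{\cU_k\setminus[i-1]}\mid v_{[i-1]}\big)
\;\le\;\sum_{j\in\cU_k,\ j\ge i}c_j .
\]
We sum over $k$. Index $j$ lies in exactly $w_j+1$ of the sets $\cU_k$, and $\sum_kH(X_k\mid v_{[i-1]})\ge H(X\mid v_{[i-1]})=\sum_{j\ge i}c_j$. Hence
\begin{equation}\label{eq:tail}
\sum_{j\ge i}d_j\;\le\;\sum_{j\ge i}w_jc_j .
\end{equation}
Let $\lambda_1=1/w_1$ and $\lambda_i=1/w_i-1/w_{i-1}$ for $i\ge2$. These numbers are nonnegative and $\sum_{i\le j}\lambda_i=1/w_j$. Multiplying~\eqref{eq:tail} by $\lambda_i$ and summing over $i$ gives $\sum_jd_j/w_j\le\sum_jc_j=H(X)\le T$.
\end{proof}

\section{Conclusion}

In the model of~\cite{LMA}, the minimum shuffling load is $\frac{QN}{K}(\frac1r-1)+O(\sqrt N)$ for fixed $K$ and $Q$, and the lower bound follows from adding one inequality per server. The count also explains why the coding gain is $rK$. Each value concerns at most $rK+1$ servers, which limits the gain to $rK+1$. The servers must produce the broadcasts themselves, which lowers the limit by one.

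\end{document}
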